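# Learning the Missing Mass for General Families of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the missing mass, the total probability of the symbols absent from an i.i.d. sample, in relative error. Mossel and Ohannessian (2019) proved that no estimator succeeds for all distributions. They asked which families of distributions allow learning, and at what rates. We answer both questions for every Borel family and every rate. The obstruction is an infinite, finitely branching tree whose subtrees produce the same samples but separated missing masses. For rates, the separation must grow without bound along the tree, as in the unbounded-gap Littlestone trees of Tsir Cohen, Hanneke and Kontorovich (2026). We also show that a union of two learnable families can be unlearnable. For families that are stable under small multiplicative perturbations, we reduce the criterion to one explicit limit.

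## 1. Introduction

The probability that the next observation is of a type never seen before is a basic quantity in species sampling and language modeling (Good, 1953). It also governs lower bounds on hallucination (Kalai and Vempala, 2024). This probability tends to zero as the sample grows, so an informative estimate must be accurate in *relative* error. Whether such an estimate exists depends on what is known about the source.

**Learning the missing mass.** Let $\Delta$ be the set of distributions on a countable alphabet, identified with $\mathbb N$, with the total variation topology. The missing mass of a sample $s\in\mathbb N^n$ under $p\in\Delta$ is
$$M_p(s):=1-p(\{s_1,\dots,s_n\}).$$
We measure error by $\ell(y,y'):=|\log(y/y')|$, where $\ell(0,0)=0$ and $\ell=\infty$ if exactly one argument is zero. An estimator is a sequence of maps $f_n:\mathbb N^n\to[0,1]$. Write
$$\operatorname{err}_n(f,p,\gamma):=p^n\{s:\ \ell(f(s),M_p(s))>\gamma\}.$$
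For each $s$, the condition in braces is open in $(f(s),p)$. By Fatou's lemma, $\operatorname{err}_n$ is therefore lower semicontinuous in $p$, and also in $f$ under pointwise convergence.

A *rate* is any positive sequence $r=(r_n)$. A family $\mathcal P\subseteq\Delta$ is

- *$o(r)$-learnable* if some estimator has $\operatorname{err}_n(f_n,p,\varepsilon r_n)\to0$ for all $p\in\mathcal P$ and $\varepsilon>0$;
- *$O(r)$-learnable* if some estimator has $\lim_{\Gamma\to\infty}\limsup_n\operatorname{err}_n(f_n,p,\Gamma r_n)=0$ for all $p\in\mathcal P$.

We say *learnable* for $o(1)$-learnable. This is PAC-learning in relative error as defined by Mossel and Ohannessian (2019), with $0/0$ read as $1$.

They proved that $\Delta$ is not learnable, although power laws and the geometric family are. Their paper closes with three open problems. The first is: "How do we characterize such families more generally?" The second asks when a convergence rate can be guaranteed. The third asks how gracefully an estimator can fail when learning is impossible. We treat the three together through the cases $o(1)$, $O(r)$ with $r_n\to0$, and $O(r)$ with $r_n\ge1$.

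**Why general families are harder.** An estimator tailored to a family may use the names of the symbols, and may infer unseen masses from fine features of the frequent ones. Tail heaviness thus cannot decide learnability. Moreover, the time at which an estimator reaches a given confidence depends on $p$, and one estimator must serve all confidence levels. These levels compete with each other. As a result, adding countably many distributions to a learnable family can make it unlearnable (Section 3).

**Main result (informal; see Section 4).** Finitely many distributions are in *conflict* if they share enough samples on which their missing masses are far apart. Our trees have a conflict at every node. Each edge has a priority $k$, which sets a failure probability $2^{-k}$, and some priority recurs infinitely often along each path. In a *fixed-gap* tree, the $c$-th edge of priority $k$ on a path has gap $r_n/k$. In an *unbounded-gap* tree it has gap $c\,r_n$.

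*A Borel family is $o(r)$-learnable if and only if it has no fixed-gap tree. It is $O(r)$-learnable if and only if it has no unbounded-gap tree.*

- (**Lower bound.**) A tree defeats every estimator along one of its paths (Theorem 5.1).
- (**Upper bound.**) If there is no tree, a winning strategy in an infinite game yields a successful estimator (Theorem 6.4).

**Proof architecture.** Relative error is an unbounded metric loss, and we take our plan from the treatment of such losses by Tsir Cohen, Hanneke and Kontorovich (2026). They play a Gale–Stewart game with growing gaps and observe that the labels a winning strategy never selects lie close together. They then run the strategy on the data until it stabilizes.

In our game the strategy selects among balls of distributions. The distributions that it never selects contain no conflict, so one estimator serves them all. Two further steps are needed. Our simulation may advance forever, so we make it stabilize one priority at a time. Also, the true missing mass is never revealed, so we drive the simulation by randomized tests on the empirical distribution.

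**Contributions.** We obtain:

- a **characterization** of learnability, and of each attainable rate, for all Borel families (Theorem 4.4);
- a **separation** showing that learnable families are not closed under unions, so no estimator succeeds wherever some estimator does (Proposition 3.1);
- an **explicit criterion** for perturbation-stable families: they are learnable exactly when $\sum_xp_x^2e^{-tp_x}=o\big((\sum_xp_xe^{-tp_x})^2\big)$ for each member (Theorem 7.1).

The general estimator rests on determinacy, and we make no claim that it is computable.

**Organization.** Section 2 reviews earlier work and Section 3 gives the counterexample on unions. Section 4 states the characterization, whose two directions are proved in Sections 5 and 6. Section 7 derives the explicit criterion. Appendix A contains examples and a deferred proof.

## 2. Related work

**The missing mass in relative error.** Ohannessian and Dahleh (2012) showed that the Good–Turing estimator is consistent for regularly varying distributions and inconsistent for geometric ones. Ben-Hamou, Boucheron and Ohannessian (2017) and Grabchak and Zhang (2017) gave broader sufficient conditions. Chang and Grabchak (2023) characterized asymptotic normality of Turing-type estimators. These results concern particular estimators.

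The impossibility theorem of Mossel and Ohannessian (2019) repeatedly couples two dithered geometric distributions. Ayed, Battiston, Camerlenghi and Favaro (2021) gave a Bayesian proof and studied rates under regular variation. Our conflicts are weighted, many-distribution versions of the Mossel–Ohannessian coupling. Theorem 4.4 shows that, once priorities are added, such couplings account for every failure of learnability.

**Trees and games in universal learning.** Bousquet, Hanneke, Moran, van Handel and Yehudayoff (2021) characterized universal classification rates by infinite trees and Gale–Stewart games. Tsir Cohen, Hanneke and Kontorovich (2026) introduced diverging gaps to characterize realizable consistency under metric losses. We borrow their gap schedule and their history-conditional sets. In both works the learner wins after finitely many rounds. Our winning condition depends on the whole infinite play, and we use Borel determinacy (Martin, 1975).

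**Pointwise guarantees.** Cover (1973) and Dembo and Peres (1994) studied testing with finitely many errors. Wu and Santhanam (2020) treated eventually almost sure prediction through countable decompositions of the model class. When the loss is not observable, as here, their general theorem gives different necessary and sufficient conditions. Our problem also differs in asking for convergence in probability.

**Other tools.** Lemma 4.2 is a minimax argument in the style of Le Cam (1973). The scores of Section 6.3 resemble progress measures for parity games (Jurdziński, 2000). Random thresholds are a standard device in replicable learning (Impagliazzo, Lei, Pitassi and Sorrell, 2022).

## 3. Learnability of the parts is insufficient

**Proposition 3.1.** *There are learnable families $\mathcal P_0$ and $\mathcal P_\infty$, with $\mathcal P_0$ countable, whose union is compact and not learnable.*

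*Proof.* Use the alphabet $\{\mathsf a,\mathsf b,1,2,\dots\}$ and let $n_j=100^{j!}$. For $\theta\in\{0,1\}^{\mathbb N}$, put $\theta_0=0$, $c_j=\theta_1+\dots+\theta_j$, and
$$z(\theta)=\sum_{j\ge1}\frac{\theta_jc_j}{\sqrt{n_j}},\qquad p^\theta(\mathsf a)=\frac14+z(\theta),\qquad p^\theta(j)=\frac{1+\theta_{j-1}}{n_j}.$$
The remaining mass, which exceeds $1/2$, goes to $\mathsf b$. The map $\theta\mapsto p^\theta$ is continuous, so its image is compact. Let $\mathcal P_0$ and $\mathcal P_\infty$ come from the sequences with finitely and infinitely many ones, respectively.

*$\mathcal P_0$ is learnable.* The empirical distribution satisfies $\mathbb E\|\hat p_n-p\|_2\le n^{-1/2}$. Enumerate $\mathcal P_0$ and select the first member within distance $n^{-1/4}$ of $\hat p_n$. With probability tending to one this is $p$ itself. Report its missing mass.

*$\mathcal P_\infty$ is learnable.* Let $J$ be the largest integer observed. Symbol $j+1$ appears before $j$ with probability at most $2n_j/n_{j+1}$, which is summable. So almost surely, for large $n$, the observed set is $\{\mathsf a,\mathsf b,1,\dots,J\}$ and the missing mass is $(1+o(1))(1+\theta_J)/n_{J+1}$. A union bound also gives $\mathbb P(n_J>n/\varepsilon)\le4\varepsilon$.

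Choose $\hat\theta$ to minimize $|p^{\hat\theta}(\mathsf a)-\hat p_n(\mathsf a)|$. Then $|z(\hat\theta)-z(\theta)|=O_P(n^{-1/2})$. If the two sequences first differ at $i\le J$, then
$$|z(\hat\theta)-z(\theta)|\ge\frac{c_{i-1}+1}{\sqrt{n_i}}-\sum_{l>i}\frac l{\sqrt{n_l}}\ge\frac{c_{i-1}+1}{2\sqrt{n_i}}\ge\frac{c_{J-1}+1}{2\sqrt{n_J}}.$$
Since $c_{J-1}\to\infty$ and $n_J=O_P(n)$, this has vanishing probability. Hence $(1+\hat\theta_J)/n_{J+1}$ is consistent.

*The union is not learnable.* Suppose $(f_n)$ learns $\mathcal P_0$. Fix $\theta$ with finitely many ones, and obtain $\theta^{(j)}$ by setting a late bit $j$ to one. Then $\chi^2(p^{\theta^{(j)}}\|p^\theta)=O(1/n_j)$, with a constant depending on $\theta$. The $n_j$-fold products thus have bounded $\chi^2$-divergence. By Cauchy–Schwarz, events of vanishing probability under $\theta$ also have vanishing probability under $\theta^{(j)}$.

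Let $D_j$ be the event that $n_j$ draws have observed set $\{\mathsf a,\mathsf b,1,\dots,j\}$. Its probability tends to $1-1/e$ under both laws. By consistency, $D_j\cap\{f_{n_j}>1.2/n_{j+1}\}$ has vanishing probability under $\theta$, and hence under $\theta^{(j)}$. On $D_j$, the missing mass under $\theta^{(j)}$ is at least $2/n_{j+1}$. So for large $j$,
$$\operatorname{err}_{n_j}(f_{n_j},p^{\theta^{(j)}},1/2)>1/2.$$
By lower semicontinuity, this inequality survives any change to sufficiently late bits. Repeat the construction from $\theta^{(j)}$, each time setting a bit late enough to preserve the earlier inequalities. The limiting sequence satisfies infinitely many of them. ∎

## 4. Main result: characterization of $\mathcal P$

A *marked distribution* is a triple $(p,\gamma,\delta)$ with $p\in\Delta$, a gap $\gamma>0$, and a failure probability $\delta>0$.

**Definition 4.1 (Conflict).** Fix $n$ and marked distributions $(p_i,\gamma_i,\delta_i)$, $i\in[h]$. A *collision* is a pair $(s,\{i,j\})$, with $s\in\mathbb N^n$, such that
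$$p_i^n(s)>0,\qquad p_j^n(s)>0,\qquad \ell(M_{p_i}(s),M_{p_j}(s))>\gamma_i+\gamma_j.$$
Give positive weights to finitely many collisions. Let $|w|$ be the total weight, and let $w_i(s)$ be the weight of the collisions at $s$ that involve $i$. The list is *in conflict at $n$* if the weights can be chosen so that
$$|w|>\sum_{i=1}^h\delta_i\max_s\frac{w_i(s)}{p_i^n(s)}.\tag{1}$$
Ratios with $w_i(s)=0$ count as zero.

For two distributions, the weights $\min\{p_1^n(s),p_2^n(s)\}$, truncated to a finite set, give a conflict whenever
$$\sum_{s\text{ colliding}}\min\{p_1^n(s),p_2^n(s)\}>\delta_1+\delta_2.\tag{2}$$
A conflict is certified by finitely many strict inequalities between continuous functions of the $p_i$. It therefore *persists* under small changes of the $p_i$.

**Lemma 4.2 (Duality).** *Fix $n$ and a set $\mathcal Q$ of marked distributions.*

1. *If a finite list from $\mathcal Q$ is in conflict at $n$, then every $f$ has $\operatorname{err}_n(f,p_i,\gamma_i)>\delta_i$ for some member of the list.*
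2. *If no finite list from $\mathcal Q$ is in conflict at $n$, then some $f$ has $\operatorname{err}_n(f,p,\gamma)\le6\delta$ for all $(p,\gamma,\delta)\in\mathcal Q$.*

*Proof.* See Appendix A.2. ∎

**Definition 4.3 (Conflict tree).** Fix a rate $r$ and a positive *gap schedule* $\gamma=(\gamma_{k,c})_{k,c\ge1}$. A *$(\gamma,r)$-tree for $\mathcal P$* is a finitely branching rooted tree without leaves, together with

- a sample size $n_v>\operatorname{depth}(v)$ at each node $v$;
- a priority $k\in\{1,2,\dots\}$ on each edge;
- a continuous map $\beta\mapsto p^\beta$ from its infinite paths to $\mathcal P$.

If an edge leaving $v$ is the $c$-th edge of priority $k$ on the path from the root, its *mark* is $(\gamma_{k,c}\,r_{n_v},\,2^{-k})$. We require two properties.

- **Recurrence.** On every infinite path, some priority occurs infinitely often.
- **Conflict.** At any node $v$, choose any one infinite path through each outgoing edge. Their distributions, with the marks of those edges, are in conflict at $n_v$.

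The tree is *fixed-gap* if $\gamma_{k,c}=1/k$ and *unbounded-gap* if $\gamma_{k,c}=c$.

**Theorem 4.4 (Main characterization).** *Let $\mathcal P\subseteq\Delta$ be Borel and let $r$ be any rate.*

1. *$\mathcal P$ is $o(r)$-learnable if and only if it has no fixed-gap tree at rate $r$.*
2. *$\mathcal P$ is $O(r)$-learnable if and only if it has no unbounded-gap tree at rate $r$.*

*In particular, the missing mass is PAC-learnable in relative error over $\mathcal P$ if and only if $\mathcal P$ has no fixed-gap tree at rate $r\equiv1$.*

*Proof.* Theorem 5.1 shows that a tree precludes learning. Theorem 6.4 supplies an estimator when there is no tree. ∎

**Corollary 4.5.** *A Borel family is $o(r)$-learnable if and only if all its compact subfamilies are. The same holds for $O(r)$.*

*Proof.* Learnability passes to subfamilies. Conversely, the paths of a finitely branching tree form a compact space, so a tree for $\mathcal P$ is also a tree for the compact subfamily $\{p^\beta\}$. ∎

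## 5. Lower bound: an infinite tree rules out learning

**Theorem 5.1 (Lower bound).** *Let $\mathcal P\subseteq\Delta$ have a $(\gamma,r)$-tree. For every estimator there are $p\in\mathcal P$, a priority $k$, and sample sizes $n_c\to\infty$ such that*
$$\operatorname{err}_{n_c}(f_{n_c},p,\gamma_{k,c}\,r_{n_c})>2^{-k}\qquad\text{for all }c\ge1.$$
*Thus a fixed-gap tree excludes $o(r)$-learning, and an unbounded-gap tree excludes $O(r)$-learning.*

*Proof.* Consider an edge $e$ leaving $v$, with mark $(\gamma_e,\delta_e)$. Call it *defeating* if $\operatorname{err}_{n_v}(f_{n_v},p^\beta,\gamma_e)>\delta_e$ for every path $\beta$ through $e$.

Every node has a defeating edge. Otherwise we could choose, through each outgoing edge, a path that violates this inequality. The chosen distributions would be in conflict, contrary to Lemma 4.2(1).

Follow defeating edges from the root to obtain a path $\beta$, and let $p=p^\beta$. Take a priority $k$ that recurs on $\beta$, and let $n_c$ be the sample size at its $c$-th occurrence. Sample sizes exceed depths, so $n_c\to\infty$. ∎

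**Remark 5.2 (Infinitely many priorities are needed).** The unlearnable family of Section 3 has no fixed-gap tree at rate $1$ with bounded priorities. Suppose it had one, and fix an estimator that learns $\mathcal P_\infty$. The paths through any node carry at least two distinct distributions. By continuity, we can descend from that node to one whose paths all avoid a prescribed distribution. Alternate between taking a defeating edge and avoiding the next member of $\mathcal P_0$. The resulting distribution lies in $\mathcal P_\infty$, yet the estimator is inconsistent on it.

## 6. Upper bound: without an infinite tree, learning is possible

Fix a Borel family $\mathcal P$, a rate $r$, and a schedule $\gamma$ such that $\mathcal P$ has no $(\gamma,r)$-tree.

**Proof roadmap.** We first obtain a winning strategy for the learner (Section 6.1) and attach estimators to each of its histories (Section 6.2). We then search the histories in a way that stabilizes at every priority (Section 6.3). Finally, we run this search on the empirical distribution (Sections 6.4–6.5).

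### 6.1 A Gale–Stewart game

Regard $\Delta$ as a Borel subset of the Hilbert space $\mathbb H$ of square-summable sequences. By Scheffé's lemma the norm induces the total variation topology on $\Delta$, so $\mathcal P$ is Borel in $\mathbb H$. A *ball* is an open ball with rational radius and a finitely supported rational center.

The current region is initially $\mathbb H$. Round $d=1,2,\dots$ has two moves.

- The adversary names a sample size $n\ge d$ and a finite nonempty list of options $(V_i,k_i)$. Each $k_i$ is a priority. Each $V_i$ is a ball of radius at most $2^{-d}$ that meets $\Delta$ and whose closure lies in the current region.
- The learner selects an option. Its ball becomes the current region.

Let $c_i-1$ be the number of earlier rounds in which priority $k_i$ was selected. The adversary's move is *legal* if it meets the conditions above and, for all choices $p_i\in V_i\cap\Delta$, the list $(p_i,\gamma_{k_i,c_i}r_n,2^{-k_i})_i$ is in conflict at $n$.

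In an infinite legal play, the selected balls have exactly one common point. The adversary wins if all its moves are legal, this point lies in $\mathcal P$, and some priority is selected infinitely often.

The move sets are countable. The legal plays form a closed set, on which the common point depends continuously on the play. The winning condition is therefore Borel. Martin's theorem (1975) states that every such game has a winning strategy for one of the players.

A winning strategy for the adversary would give a $(\gamma,r)$-tree. Its nodes are the finite sequences of replies, and $p^\beta$ is the common point of the play $\beta$. Hence the learner has a winning strategy $\sigma$.

### 6.2 History-conditional sets of distributions

A *history* is a finite sequence of completed legal rounds in which the learner follows $\sigma$. The histories form a countable tree, rooted at the empty history. For a history $\tau$, let $|\tau|$ be its length and $V_\tau$ its current region. Let $c_k(\tau)$ be one plus the number of its rounds in which priority $k$ was selected.

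**Definition 6.1.** Let $H_\tau(k)$ be the set of $p\in V_\tau\cap\Delta$ for which no child $\tau'$ of $\tau$ both has last priority $k$ and satisfies $p\in V_{\tau'}$.

In words, whatever the adversary offers after $\tau$, the strategy does not select an option of priority $k$ that contains $p$.

**Lemma 6.2 (One estimator per history).** *For each history $\tau$ and each $n>|\tau|$, there is $f_{\tau,n}:\mathbb N^n\to[0,1]$ with*
$$\operatorname{err}_n(f_{\tau,n},p,\gamma_{k,c_k(\tau)}r_n)\le6\cdot2^{-k}\qquad\text{for all }k\text{ and all }p\in H_\tau(k).$$

*Proof.* Consider the triples $(p,\gamma_{k,c_k(\tau)}r_n,2^{-k})$ with $k\ge1$ and $p\in H_\tau(k)$. Suppose finitely many of them, given by pairs $(p_i,k_i)$, are in conflict at $n$. Conflicts persist, so small enough balls $V_i\ni p_i$ form a legal move after $\tau$. The strategy selects some $(V_i,k_i)$, which contradicts $p_i\in H_\tau(k_i)$. Hence there is no conflict, and Lemma 4.2(2) applies. ∎

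### 6.3 Stabilization, one priority at a time

The *score* $\kappa(\tau)=(\kappa_1,\kappa_2,\dots)$ of a history is defined recursively. The root has score zero, and a round of priority $k$ changes the score to
$$(\kappa_1,\dots,\kappa_{k-1},\ \kappa_k+1,\ 0,0,\dots).$$
Scores are compared lexicographically. Fix a sequence $\rho_1,\rho_2,\dots$ that lists every history infinitely often. For a ball $V$ with center $z$ and radius $R$, put $g_V(q)=R-\|q-z\|_2$. This function is 1-Lipschitz and is positive exactly on $V$.

Given $q\in\Delta$ and $u\in(0,1)$, run the following search. Begin by adopting the root. At step $l$, adopt $\rho_l$ if it is not the root and

1. its parent has been adopted at some earlier time;
2. $g_{V_{\rho_l}}(q)>u/l$;
3. its score exceeds that of the most recently adopted history.

Let $\tau^l(q,u)$ be the most recently adopted history after step $l$. Then $|\tau^l(q,u)|\le l$. Condition 1 allows the search to return to a branch that it had left.

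**Lemma 6.3 (Stabilization).** *For every $p\in\mathcal P$, $u\in(0,1)$ and $k\ge1$, there is an integer $c$ such that, for all large $l$, the history $\tau=\tau^l(p,u)$ satisfies $c_k(\tau)=c$ and $p\in H_\tau(k)$.*

*Proof.* The adopted histories are closed under ancestors and have distinct scores. Their regions all contain $p$.

We first show by induction on $k$ that the first $k$ coordinates of $\kappa(\tau^l)$ are eventually constant. Suppose the first $k-1$ have settled at the vector $a$. From then on the $k$-th coordinate is non-decreasing. Assume that it is unbounded.

Any history whose score begins with $(a,j')$ has, for each $1\le j\le j'$, a prefix with score $(a,j,0,0,\dots)$. So for every $j\ge1$ there is an adopted history $\tau_j$ with this score. It is unique, and therefore $\tau_j$ is a prefix of $\tau_{j+1}$. The union of the $\tau_j$ is an infinite legal play that follows $\sigma$. Its common point is $p\in\mathcal P$, and it selects priority $k$ infinitely often. This contradicts the fact that $\sigma$ wins, and completes the induction.

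Now take $l$ large enough that the first $k$ coordinates have settled at $(a_1,\dots,a_k)$. Cut $\tau^l$ after its last round of priority at most $k$, or at the root if there is none. The result is the unique adopted history with score $(a_1,\dots,a_k,0,\dots)$. Hence $c_k(\tau^l)$ no longer depends on $l$.

Finally, suppose $p\notin H_{\tau^l}(k)$ for such an $l$. Then some child $\tau'$ of $\tau^l$ has last priority $k$ and $g_{V_{\tau'}}(p)>0$. Its score begins with $(a_1,\dots,a_{k-1},a_k+1)$. Since $\tau'$ is listed infinitely often, it eventually meets all three conditions and is adopted. This changes a settled coordinate, a contradiction. ∎

### 6.4 The estimator

**Input.** A sample $S_n$ of size $n\ge2$, with empirical distribution $\hat p_n$.

**Search.** For each $u\in(0,1)$, run $L=\lfloor n^{1/8}\rfloor$ steps on $\hat p_n$, and set
$$Y_u:=f_{\tau^L(\hat p_n,u),\,n}(S_n).$$
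This is defined because $L<n$. It is a step function of $u$.

**Output.** Let $\hat f_n(S_n)$ be the smallest median of $Y_u$ for $u$ uniform on $(0,1)$.

### 6.5 Consistency and rates

**Theorem 6.4 (Upper bound).** *If a Borel family $\mathcal P$ has no fixed-gap tree at rate $r$, the estimator built from the fixed-gap schedule $o(r)$-learns it. If it has no unbounded-gap tree at rate $r$, the estimator built from the unbounded-gap schedule $O(r)$-learns it.*

*Proof.* Fix $p\in\mathcal P$, $k\ge1$ and $\Gamma>0$. Let $U$ be uniform on $(0,1)$ and independent of the sample.

**Step 1: replace $\hat p_n$ by $p$.** Given the sample, the test in condition 2 at step $l$ has different outcomes for $p$ and $\hat p_n$ with probability at most $l\|\hat p_n-p\|_2$ over $U$. If all $L$ tests agree, the two searches agree. Thus
$$\mathbb P\big(\tau^L(\hat p_n,U)\ne\tau^L(p,U)\big)\le L^2\,\mathbb E\|\hat p_n-p\|_2\le n^{-1/4}.$$

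**Step 2: apply stabilization.** Let $c(u)$ be the integer from Lemma 6.3. It is measurable, being a limit of step functions. The history $\tau^L(p,u)$ does not depend on the sample. So whenever $\gamma_{k,c(u)}\le\Gamma$, Lemmas 6.2 and 6.3 give
$$\limsup_n\ \operatorname{err}_n(f_{\tau^L(p,u),n},\,p,\,\Gamma r_n)\le6\cdot2^{-k}.$$
Integrating over $u$, with the reverse Fatou lemma and Step 1, yields
$$\limsup_n\ \mathbb P\big(\ell(Y_U,M_p(S_n))>\Gamma r_n\big)\le6\cdot2^{-k}+\mathbb P(\gamma_{k,c(U)}>\Gamma).$$

**Step 3: take the median.** For a given sample, the values within loss $\Gamma r_n$ of the missing mass form an interval. If a median of $Y_U$ lies outside it, then $Y_U$ lies outside it with conditional probability at least $1/2$. Hence
$$\limsup_n\ \operatorname{err}_n(\hat f_n,p,\Gamma r_n)\le12\cdot2^{-k}+2\,\mathbb P(\gamma_{k,c(U)}>\Gamma).$$

**Step 4: conclude.** For $\gamma_{k,c}=1/k$, the last term is zero once $k\ge1/\Gamma$. Letting $k\to\infty$ proves $o(r)$-learning. For $\gamma_{k,c}=c$, the last term tends to zero as $\Gamma\to\infty$, because $c(U)$ is finite. Letting first $\Gamma\to\infty$ and then $k\to\infty$ proves $O(r)$-learning. ∎

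The argument uses only that $M_p(s)\in[0,1]$ is continuous in $p$. It applies equally to the total mass of the symbols seen exactly $j$ times, for example.

## 7. An explicit criterion for perturbation-stable families

Call $\mathcal P$ *stable* if each $p\in\mathcal P$ has some $C>1$ such that $\mathcal P$ contains every $q\in\Delta$ with $p_x/C\le q_x\le Cp_x$ for all $x$. Put
$$m(t)=\sum_xp_xe^{-tp_x},\qquad v(t)=\sum_xp_x^2e^{-tp_x}.$$
Let $\Phi_j$ count the symbols seen exactly $j$ times in $n$ draws. The Good–Turing estimator is $\Phi_1/n$.

**Theorem 7.1.** *For a stable family $\mathcal P$ of infinitely supported distributions, the following are equivalent.*

1. *$\mathcal P$ is learnable.*
2. *Every $p\in\mathcal P$ satisfies $v(t)=o(m(t)^2)$ as $t\to\infty$.*
3. *The Good–Turing estimator learns $\mathcal P$.*

The substance is (1)$\Rightarrow$(2). When the limit fails, learning is impossible even if the mass of every named symbol is known to within one percent. The proof needs times at which a single unseen symbol carries a fixed share of the missing mass.

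**Lemma 7.2.** *Suppose $p$ has infinite support and $v(t)\ne o(m(t)^2)$. Then there is a constant $B$ such that, for arbitrarily large $T$, some $a>0$ satisfies*
$$\sum_{x:\,p_x\ge a}e^{-Tp_x}\ge1,\qquad\sum_x\min\{p_x/a,1\}\,e^{-Tp_x}=B.$$

*Proof.* Fix $\varepsilon\in(0,1/2]$ such that $v(t)\ge\varepsilon m(t)^2$ for arbitrarily large $t$, and put $B=4/\varepsilon+2$. For such a $t$, let
$$a=\varepsilon m(t)/2,\qquad R(t')=\sum_x\min\{p_x/a,1\}e^{-t'p_x}.$$
The function $R$ is continuous and decreasing, and $R(t)\le2/\varepsilon$. As $t\to\infty$ we have $a\to0$, so $R(t')\to\infty$ for each fixed $t'$. For large $t$ there is thus $T<t$ with $R(T)=B$, and $T\to\infty$ with $t$.

Suppose the first sum in the lemma is less than one. We have $R(T)-R(t)\ge B/2+1$. Symbols of mass at least $a$ contribute less than $1$ to this difference, and the others at most $Ba(t-T)$. So $t-T\ge1/(2a)$, and
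$$\sum_{p_x\ge a}p_x^2e^{-tp_x}\le\max_{y\ge0}y^2e^{-y/(2a)}<3a^2.$$
But the left side is at least $v(t)-a\,m(t)\ge2a^2/\varepsilon\ge4a^2$, a contradiction. ∎

*Proof of Theorem 7.1.* (3)$\Rightarrow$(1) is immediate.

(2)$\Rightarrow$(3). This is the usual second-moment argument. Since $(1/m)'=v/m^2\to0$, we have $t\,m(t)\to\infty$. Splitting the sums at $p_x=n^{-2/3}$ shows that, for every $p$,
$$\mathbb EM_p(S_n)\ \text{ and }\ \mathbb E\Phi_1/n\quad\text{both equal}\quad(1+o(1))\,m(n)+o(1/n).\tag{3}$$
Ben-Hamou et al. (2017, Propositions 3.3 and 3.6) prove that $\operatorname{Var}\Phi_1\le\mathbb E\Phi_1+2\mathbb E\Phi_2$ and $\operatorname{Var}M_p(S_n)\le v(n)$. Also $2\mathbb E\Phi_2\le e^2n^2v(n)$. So $M_p(S_n)$ and $\Phi_1/n$ both have mean $(1+o(1))m(n)$ and variance $o(m(n)^2)$. Chebyshev's inequality shows that their ratio tends to one in probability.

(1)$\Rightarrow$(2). Suppose $p\in\mathcal P$ violates the limit, and index its support by $1,2,\dots$. For $\theta\in\{0,1\}^{\mathbb N}$ put
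$$w_x=(1-\eta\theta_x)p_x,\qquad q^\theta=w\Big/\sum_xw_x.$$
By stability, we can fix $\eta\in(0,1)$ such that every $q^\theta$ lies in $\mathcal P$. With $B$ from Lemma 7.2, fix $k$ such that
$$6\cdot2^{-k}<\frac16,\qquad\frac2k<\log\Big(1+\frac{\eta(1-\eta)p_1}{8B}\Big).$$

*Claim.* For every cylinder $Z\subseteq\{0,1\}^{\mathbb N}$, the triples $(q^\theta,1/k,2^{-k})$ with $\theta\in Z$ contain a conflict at arbitrarily large $n$.

The claim yields a fixed-gap tree at rate $1$ with all priorities equal to $k$. At a node with cylinder $Z$, take a conflict among finitely many $\theta^i\in Z$. As children, take strictly smaller cylinders around the $\theta^i$ on which the conflict persists. Theorem 5.1 then shows that $\mathcal P$ is not learnable.

To prove the claim, let $Z$ fix the first $d\ge1$ bits, and suppose the claim fails for $Z$. By Lemma 4.2(2), for all large $n$ there is $f_n$ with $\operatorname{err}_n(f_n,q^\theta,1/k)\le6\cdot2^{-k}$ throughout $Z$.

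Take $(T,a)$ from Lemma 7.2, with $T\to\infty$. Draw the bits $\theta_x$, $x>d$, independently with
$$\mathbb P(\theta_x=1)/\mathbb P(\theta_x=0)=e^{-\eta Tp_x}.$$
Then draw independent counts $N_x\sim\operatorname{Poisson}(Tw_x)$ and list the observations in random order. Given $\theta$ and $N=\sum_xN_x$, this is an i.i.d. sample from $q^\theta$. Since $N\to\infty$ in probability, $f_N$ has loss above $1/k$ with probability at most $6\cdot2^{-k}+o(1)$.

For $x>d$, our choice of odds makes $\theta_x$ a fair coin given $N_x=0$. It also gives $e^{-Tp_x}\le\mathbb P(N_x=0)\le2e^{-Tp_x}$. Let $E$ be the event that

- the symbols $1,\dots,d$ are all seen;
- some $x$ with $p_x\ge a$ is unseen;
- $\sum_{x\text{ unseen}}\min\{p_x/a,1\}\le8B$.

Independence and Markov's inequality give $\mathbb P(E)\ge1-1/e-1/4-o(1)$, which exceeds $1/3$ for large $T$.

On $E$, let $I$ be the first unseen symbol of largest $p$-mass. Then $\sum_{x\text{ unseen}}p_x\le8Bp_I$. Condition on the sample and on all bits other than $\theta_I$, which remains a fair coin. Let $A$ be the unseen $w$-mass when $\theta_I=1$, let $W$ be the seen $w$-mass, and put $b=\eta p_I$. Then $A\le8Bp_I$, $W\ge(1-\eta)p_1$, and $A+W+b\le1$. The two possible missing masses have ratio
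$$\frac{(A+b)(A+W)}{A(A+W+b)}=1+\frac{bW}{A(A+W+b)}\ge1+\frac{\eta(1-\eta)p_1}{8B}>e^{2/k}.$$
No estimate is within loss $1/k$ of both. So $f_N$ fails with probability at least $1/6$, contradicting the choice of $k$. ∎

## Impact Statement

This is a mathematical study of when the probability of unseen outcomes can be estimated. It involves no data or deployed system.

## A. Supplementary material

### A.1 Examples

**Example 1: no graceful failure without assumptions.** *The family $\Delta$ is not $O(r)$-learnable for any $r$, however fast $r$ grows.*

We build a binary unbounded-gap tree with all priorities equal to $2$. A node at depth $d$ fixes positive masses $p_1,\dots,p_d$ and leaves a remainder $R>0$. Choose $n>d$ so large that, whenever $p_{d+1}\ge R/2$, the symbols $1,\dots,d+1$ are all seen with probability at least $0.9$. Give the two children remainders
$$0<R_1<R_0\le\min\{R/2,\ 1/(10n)\},\qquad\log(R_0/R_1)>2(d+1)r_n,$$
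and set $p_{d+1}=R-R_i$ in child $i$.

Every sample with observed set $\{1,\dots,d+1\}$ is a collision. These samples have total probability at least $0.8$ under child $0$, and each is at least as likely under child $1$. So (2) holds.

**Example 2: every polynomial rate occurs.** Fix $\alpha\ge1$ and $\rho=9^{-\alpha}$. For $\theta\in\{0,1\}^{\mathbb N}$ let
$$p^\theta(\mathsf a)=\tfrac14\Big(1+\sum_{j\ge1}\theta_j3^{-j}\Big),\qquad p^\theta(j)=\tfrac14(1+\theta_j)\rho^j\quad(j\ge1),$$
and put the remaining mass on $\mathsf b$. *This family is $O(n^{1-\alpha})$-learnable and not $o(n^{1-\alpha})$-learnable.* At $\alpha=1$, the missing mass can be estimated within a constant factor, but not consistently.

For the upper bound, choose $\hat\theta$ to minimize $|p^{\hat\theta}(\mathsf a)-\hat p_n(\mathsf a)|$, and report the missing mass under $p^{\hat\theta}$. The first incorrect bit $J$ satisfies $3^{-J}=O_P(n^{-1/2})$. Once $\mathsf a$ and $\mathsf b$ are seen, the estimate is within a factor $2$ of the truth, and its additive error is $O(\rho^J)=O_P(n^{-\alpha})$. The first symbol $j$ with $\rho^j\le\varepsilon/n$ is unseen with probability at least $1-\varepsilon$, so $1/M_p(S_n)=O_P(n)$. The loss is therefore $O_P(n^{1-\alpha})$.

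For the lower bound, fix the early bits and branch on each later bit $J$, with $n=9^J$. Let $p$ and $q$ first differ at bit $J$. Then $\chi^2(q\|p)=O(1/n)$, so the likelihood ratio $q^n/p^n$ has $q^n$-mean at most a constant $K$. Also $\mathbb E_qM_q(S_n)=O(1/n)$, and some symbol $j\ge J$ is seen with probability at most $9/16$.

Let $A$ be the event that $\mathsf a$ and $\mathsf b$ are seen, no $j\ge J$ is seen, and $M_q\le C/n$. For a large constant $C$ and all large $J$, we have $q^n(A)\ge1/3$. Discarding the samples with likelihood ratio above $6K$ gives
$$\sum_{s\in A}\min\{p^n(s),q^n(s)\}\ge\frac1{36K}.$$
On $A$ we have $|M_p-M_q|\ge\rho^J/8$ and $M_p\le2C/n$, so $\ell(M_p,M_q)\ge n^{1-\alpha}/(16C)$. By (2), one sufficiently large priority makes this a fixed-gap tree at rate $n^{1-\alpha}$.

**Example 3: many singletons do not suffice.** Ben-Hamou et al. (2017, Corollary 5.3) prove consistency of Good–Turing when $\mathbb E\Phi_1\to\infty$ and a side condition holds. Section 3.2 of the arXiv version of Mossel and Ohannessian states the result without the side condition. Some such condition is needed: *the family $\{p:\mathbb E\Phi_1\to\infty\}$ is not learnable by any estimator.*

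By (3), membership means $t\,m_p(t)\to\infty$. If $q$ is within a factor $C$ of $p$, then $m_q(t)\ge m_p(Ct)/C$. The family is therefore stable, and by Theorem 7.1 it suffices to find one member with $v\ne o(m^2)$.

Let level $i\ge1$ consist of $k_i$ symbols of mass $Z2^{-i}$, where $Z$ normalizes. Set $k_i=2^{i/2}$ at the *special* levels $i=4,16,64,\dots$, and $k_i=\lceil\sqrt i\rceil$ elsewhere. The level with $tZ2^{-i}\in(1/2,1]$ contributes at least $k_i/(2e)$ to $t\,m(t)$, so $t\,m(t)\to\infty$.

For special $i$, take $t=2^i(\log k_i)/Z$. Level $i$ contributes $Z2^{-i}$ to $m(t)$ and $Z^24^{-i}$ to $v(t)$. In units of $Z2^{-i}$, the other contributions to $m(t)$ are:

- from earlier levels, at most $\sum_{d\ge1}2^dk_i^{1-2^d}=O(1)$;
- from later special levels, $O(2^{-i})$;
- from the remaining levels, at most $\sum_{d\ge1}\lceil\sqrt{i+d}\,\rceil\,2^{-d/2}(\log k_i)^{-1/2}=O(1)$, using $e^{-y}\le y^{-1/2}$.

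Thus $m(t)=O(2^{-i})$, and $v(t)/m(t)^2$ stays bounded away from zero along these times.

### A.2 Proof of Lemma 4.2

For a finite list, write $e_i(f)=\operatorname{err}_n(f,p_i,\gamma_i)$.

*Part 1.* At a collision $(s,\{i,j\})$, the triangle inequality shows that $f(s)$ exceeds the allowed loss for $i$ or for $j$. Hence
$$|w|\le\sum_i\sum_sw_i(s)\,\mathbf 1\{\ell(f(s),M_{p_i}(s))>\gamma_i\}\le\sum_ie_i(f)\max_s\frac{w_i(s)}{p_i^n(s)}.$$
Comparison with (1) gives $e_i(f)>\delta_i$ for some $i$.

*Part 2.* The space $[0,1]^{\mathbb N^n}$ is compact, and each constraint $\operatorname{err}_n(f,p,\gamma)\le6\delta$ defines a closed subset. It therefore suffices to treat a finite list $(p_i,\gamma_i,\delta_i)_{i\in[h]}$.

Fix $\pi\in[0,\infty)^h$. At each sample $s$, give index $i$ the capacity $\pi_ip_i^n(s)$, and call it *saturated* when $w_i(s)$ equals this capacity. Go through the collisions at $s$ one at a time, raising each weight from zero until one of its two indices is saturated.

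Afterwards no two unsaturated indices collide, and all of them have $p_i^n(s)>0$. Their intervals
$$\{y\in[0,1]:\ell(y,M_{p_i}(s))\le\gamma_i\}$$
thus intersect pairwise, and so have a common point. Let $f(s)$ be such a point. Only saturated indices can fail at $s$, so $\sum_i\pi_ie_i(f)$ is at most twice the total weight over all samples.

Every finite truncation of these weights satisfies $w_i(s)\le\pi_ip_i^n(s)$. Since there is no conflict, its total weight is at most $\sum_i\pi_i\delta_i$. We conclude that for every $\pi$ some $f$ has
$$\sum_i\pi_ie_i(f)\le2\sum_i\pi_i\delta_i.\tag{4}$$

The convex hull of the vectors $(e_i(f))_i$ must meet the open convex set $\{e\in\mathbb R^h:e_i<3\delta_i\text{ for all }i\}$. Otherwise a separating hyperplane would give a nonzero $\pi\ge0$ with $\sum_i\pi_ie_i(f)\ge3\sum_i\pi_i\delta_i$ for all $f$, contrary to (4).

So some finite mixture of estimators has error less than $3\delta_i$ for every $i$. Take its median at each sample. The acceptable values for $i$ form an interval, so wherever the median fails for $i$, at least half of the mixture fails too. The median therefore has error at most $6\delta_i$. ∎
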